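# Cache-Oblivious Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni, Indyk, Onak and Rubinfeld showed that distinctness, uniformity and identity of a data set of size $m$ can be tested with $\tilde O(\sqrt{m/B})$ accesses to blocks of size $B$. Their testers are tuned to one value of $B$ and lose a polynomial factor at others. We ask how well a single tester can perform for all block sizes at once.

We determine the whole tradeoff. For a constant distance parameter, and up to constant factors, one tester can use $f(B)\sqrt{m/B}$ accesses for every $B$ if and only if $\sum_B f(B)^{-2}=O(1)$, where $B$ ranges over powers of two. Hence not knowing the block size costs a factor of $\Theta(\sqrt{\log m})$, and serving $H$ known block sizes costs a factor of $\Theta(\sqrt H)$. For properties defined by forbidden $k$-tuples, the exponent $2$ in the criterion becomes $k$.

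The optimal sample is a random Cantor set. The lower bound holds for adaptive testers with two-sided error and an unlimited cache.

## 1 Introduction

A sampling algorithm reads few entries of its input, but it usually pays a full block transfer for each of them. Andoni, Indyk, Onak and Rubinfeld [3] showed that collision-based testers can avoid part of this waste. For example, testing whether $m$ entries are distinct takes $\Theta(\sqrt m)$ reads of single entries [9], but only $\Theta(\sqrt{m/B})$ reads of blocks of size $B$.

A real machine has several block sizes, from cache lines to disk pages, and a program may know none of them. The standard remedy is a *cache-oblivious* algorithm [10], which does not refer to $B$ and is efficient for all values of $B$ simultaneously.

Can sampling be cache-oblivious? The obvious attempt fails. Suppose that we guess a block size $L$ and read $\sqrt{m/L}$ random runs of length $L$, as in [3]. If the true block size is $1$, we overpay by a factor of $\sqrt L$. If it is $\sqrt{mL}$, we overpay by a factor of about $(m/L)^{1/4}$. One of these factors is at least $m^{1/6}$.

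**Our Results.** We show that the correct overhead is $\Theta(\sqrt{\log m})$, and we describe all the ways in which it can be distributed among block sizes.

Assume that $m=2^h$. For $0\le j\le h$, *level $j$* is the partition of $[m]$ into $N_j=2^j$ consecutive blocks of size $m/N_j$. Other block sizes and alignments change the counts below by constant factors only. For $S\subseteq[m]$, let $S_j$ be the set of level-$j$ blocks that meet $S$.

A *budget* is a sequence $Q=(Q_0,\dots,Q_h)$ of positive reals. A tester *meets* $Q$ if, on every input, the set $S$ of positions that it reads satisfies $\mathbb E|S_j|\le Q_j$ for all $j$. As in [3], only accesses to the input are charged, and a tester must be correct with probability at least $2/3$. Our testers read $S$ from left to right, so they fetch each block of $S_j$ once.

A property is *$k$-wise* if an input has it exactly when the input contains no *witness*, that is, no forbidden set of at most $k$ entries. An input is *$\epsilon$-far* if at least $\epsilon m$ entries must be deleted to destroy all witnesses. In *$k$-XOR-freeness*, the entries are bit strings of length at least $k\log_2m+7$, and a witness consists of $k$ entries whose XOR is zero. The case $k=2$ is distinctness. Define

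$$\kappa_k(Q)=\sum_{j:\;Q_j<N_j}\frac{N_j^{k-1}}{Q_j^{k}}.$$

The achievable budgets are described by a Kraft-type inequality.

**Theorem 1.1.** *For every $k\ge2$ there is a constant $C$ such that the following holds for all $1/m\le\epsilon\le1/(2k)$ and all budgets $Q$.*

- *If $\kappa_k(Q)\le\epsilon$, then every $k$-wise property has a non-adaptive tester with one-sided error that meets $CQ$.*
- *If any tester for $k$-XOR-freeness meets $Q$, then $\kappa_k(CQ)\le\epsilon$.*

For constant $\epsilon$, the criterion with $k=2$ also governs uniformity and identity. There the upper bound holds for every domain size, and the lower bound for domain size $m$. For all three problems of [3] we obtain the following.

- One tester uses $O(\sqrt{(m/B)\log m})$ accesses for every $B$, and no smaller uniform overhead is possible.
- For $H$ prescribed block sizes, the best uniform overhead is $\Theta(\sqrt H)$, even though the tester knows them all.
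- For every $\delta>0$, one tester uses $O(\sqrt{m/B}\,\log^{1/2+\delta}(2B))$ accesses for every $B$. This is impossible for $\delta=0$.

We know of no earlier study of cache-oblivious property testing. Obliviousness is known to have a price for comparison sorting and permuting [7], for searching, where the price is the constant $\log_2e$ [5], and for range reporting [2]. Limits on portability between hierarchies are also known for schedules of computation DAGs [6]. Those results restrict how an algorithm manipulates its data. Our lower bound is information-theoretic and counts only the first access to each block.

Our sample is a fractal percolation set, and our estimators use the Horvitz–Thompson weighting [13] familiar from multistage surveys. The analysis is guided by the theory of intersections of such sets [12, 17], and especially by Lyons's theorem [14] that survival probabilities in independent percolation on a tree are comparable to capacities. In that setting, sums like $\kappa_k$ come from the Nash-Williams inequality (see [15]). Our hard inputs come from random tree isomorphisms, whose effect on the dimension of intersections was studied in [8].

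The main difficulty is that a random matching is not an independent percolation. For trees of fixed arity, the Nash-Williams bound that we need is false. We recover it on a tree in which large arities recur like the long marks on a ruler.

**Applications to Other Problems.** For a set of points in a metric space, being an ultrametric is a $3$-wise property, and being a tree metric is a $4$-wise property. Such properties were tested in main memory in [16], and for a known block size in [3]. Theorem 1.1 gives cache-oblivious testers for them with $O\big((m/B)^{1-1/k}(\epsilon^{-1}\log m)^{1/k}\big)$ accesses, for $k=3$ and $k=4$ respectively.

## 2 Distinctness Problem: Sampling a Cantor Set

We begin with the first half of Theorem 1.1. It follows from the next theorem, because $\kappa_k(CQ)\le C^{-k}\kappa_k(Q)$ for $C\ge1$.

**Theorem 2.1.** *If $\kappa_k(Q)\le\epsilon/(6k^2)$, then every $k$-wise property has a non-adaptive tester with one-sided error that meets $Q$.*

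The tester draws the sample described in Figure 1 and rejects if the sample contains a witness.

> CANTOR-SAMPLE($Q$)
>
> 1. Let $\rho_{-1}=1$ and $\rho_j=\min\{\rho_{j-1},\,Q_j/N_j\}$ for $0\le j\le h$.
> 2. For every $j$, mark each level-$j$ block independently with probability $\rho_j/\rho_{j-1}$.
> 3. Read the set $S$ of positions whose $h+1$ enclosing blocks are all marked.

Figure 1: The sampler. A depth-first search through the marked blocks generates $S$ from left to right.

A level-$j$ block meets $S$ with probability at most $\rho_j$, so the sampler meets $Q$. All our upper bounds rest on one variance estimate.

**Lemma 2.2.** *Give a weight $\omega(T)\ge0$ to each nonempty set $T\subseteq[m]$ of size at most $k$. Let $W$ be the total weight, and suppose that $\sum_{T\ni x}\omega(T)\le\Delta$ for every position $x$. Then*

$$X_\omega=\sum_{T\subseteq S}\frac{\omega(T)}{\Pr[T\subseteq S]}$$

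*has mean $W$ and variance at most $2k\Delta mW\kappa_k(Q)$.*

*Proof.* The mean is immediate. Fix $T$ and $T'$, and let $j$ be the deepest level at which some block meets both. The ratio

$$\frac{\Pr[T\cup T'\subseteq S]}{\Pr[T\subseteq S]\,\Pr[T'\subseteq S]}$$

is the product of the inverse marking probabilities of the blocks that meet both sets. Each of the levels $0,\dots,j$ has at most $k$ such blocks, so the ratio is at most $\rho_j^{-k}$. For fixed $T$, the sets $T'$ that share a level-$j$ block with $T$ have total weight at most $k\Delta m/N_j$. Hence

$$\mathbf{Var}[X_\omega]\le W\sum_j\frac{k\Delta m}{N_j}(\rho_j^{-k}-1)\le k\Delta mW\sum_{j:\;\rho_j<1}\frac1{N_j\rho_j^k}.$$

If $\rho_j<1$, then $\rho_j=Q_i/N_i$ for some $i\le j$ with $Q_i<N_i$. The $j$-th term then equals $2^{i-j}N_i^{k-1}/Q_i^k$. So the last sum is at most $2\kappa_k(Q)$. □

*Proof of Theorem 2.1.* An input with the property is never rejected. In an $\epsilon$-far input, take a maximal family of disjoint witnesses. Its union meets every witness, so the family has $W\ge\epsilon m/k$ members. Give weight $1$ to each member and weight $0$ to all other sets. By Lemma 2.2 with $\Delta=1$ and Chebyshev's inequality,

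$$\Pr[X_\omega=0]\le\frac{2km\,\kappa_k(Q)}{W}\le\frac13. \qquad\square$$

## 3 Testing Uniformity and Identity

The same sample tests identity, and therefore uniformity. Let the input be a sequence of $m$ elements of $[n]$ with empirical distribution $p$, and let $q$ be a given distribution on $[n]$.

**Theorem 3.1.** *If $\kappa_2(Q)\le2^{-13}\epsilon^4$, then there is a non-adaptive tester that meets $Q$ and:*

- *accepts with probability at least $2/3$ if $p=q$;*
- *rejects with probability at least $2/3$ if $\|p-q\|_1\ge\epsilon$.*

*In particular, one tester uses $O(\epsilon^{-2}\sqrt{(m/B)\log m})$ accesses in expectation for every $B$.*

The tester appears in Figure 2. Its statistic is a collision count [11, 4] with $\chi^2$ weights (compare [1]).

> OBLIVIOUS-IDENTITY-TEST($Q,\epsilon,q$)
>
> 1. Draw $S$ with CANTOR-SAMPLE($Q$). Let $c_i=mq_i$.
> 2. Reject if the sample contains an element $i$ with $c_i=0$.
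> 3. For $c_i>0$, give weight $\omega=1/c_i$ to each position holding $i$, and weight $\omega=2/c_i$ to each pair of positions that both hold $i$. All other sets have weight $0$.
> 4. Reject if $X_\omega>(1+\epsilon^2/8)m$. Otherwise accept.

Figure 2: Testing identity for all block sizes at once.

The probabilities needed in Step 4 are explicit. They equal $\rho_h$ for a single position, and $\rho_h^2/\rho_j$ for a pair whose smallest common block is at level $j$.

### 3.1 Analysis: Proof of Theorem 3.1

Let $a_i=mp_i$. If $c_i>0$, then the sets belonging to element $i$ have total weight $a_i^2/c_i$. Those containing a given position have total weight at most $2a_i/c_i$.

If $p=q$, Lemma 2.2 applies with $W=m$ and $\Delta=2$. Thus $X_\omega$ has mean $m$ and variance at most $8m^2\kappa_2(Q)$, and Step 2 never rejects.

Now suppose that $\|p-q\|_1\ge\epsilon$. Ignore the elements with $a_i=c_i=0$, and define $\omega'$ like $\omega$, with $c_i'=\max\{c_i,a_i/2\}$ in place of $c_i$. Unless Step 2 rejects, $X_\omega\ge X_{\omega'}$. The weights $\omega'$ have total $W'=\sum_ia_i^2/c_i'\le2m$ and satisfy Lemma 2.2 with $\Delta=4$. So $\mathbf{Var}[X_{\omega'}]\le32m^2\kappa_2(Q)$.

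If $a_i\le2c_i$, then $a_i^2/c_i'=2a_i-c_i+(c_i-a_i)^2/c_i$. Otherwise $a_i^2/c_i'=2a_i\ge 2a_i-c_i$. Also, $\sum_{i:\,a_i<c_i}(c_i-a_i)\ge\epsilon m/2$. By the Cauchy–Schwarz inequality,

$$W'\ge m+\sum_{i:\;a_i<c_i}\frac{(c_i-a_i)^2}{c_i}\ge\Big(1+\frac{\epsilon^2}4\Big)m.$$

In either case, an error requires $X_\omega$ or $X_{\omega'}$, respectively, to deviate from its mean by at least $\epsilon^2m/8$. By Chebyshev's inequality this has probability at most $2^{11}\kappa_2(Q)/\epsilon^4\le1/4$. □

## 4 Lower Bounds

We now show that no tester improves on the Cantor sample by more than a constant factor, whatever the budget. Throughout this section, constants in $O(\cdot)$ depend only on $k$.

**Theorem 4.1.** *For every $k\ge2$ there is a constant $C$ with the following property. Let $1/m\le\epsilon\le1/(2k)$. If a tester for $k$-XOR-freeness meets $Q$, then $\kappa_k(CQ)\le\epsilon$. The tester may be adaptive and have two-sided error. For $k=2$, the same conclusion holds for testers of distinctness or uniformity over the domain $[m]$.*

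### 4.1 The Hard Inputs

Let $j_0$ be the level with $1/(2\epsilon)<N_{j_0}\le1/\epsilon$. Note that $N_{j_0}>k$. A *point* is an element of $[m]^k$, and a *level-$j$ cell* is a product of $k$ level-$j$ blocks. We consider only levels $j\geq j_0$, and only points and cells whose $k$ coordinates lie in $k$ different level-$j_0$ blocks.

Fix a set of levels $\mathcal L$ with minimum $j_0$ and maximum $h$. A *gap* is a pair $g=(i,l)$ of consecutive levels of $\mathcal L$, and its *arity* is $b=2^{l-i}$. We choose *active* cells from the top down.

- At level $j_0$, one uniformly random cell is active.
- Let $(i,l)$ be a gap. Independently for each active level-$i$ cell, split each of its $k$ blocks into $b$ level-$l$ blocks, and draw independent uniform permutations $\pi_2,\dots,\pi_k$ of $[b]$. The $b$ subcells with indices $(x,\pi_2(x),\dots,\pi_k(x))$ become active.

The active level-$h$ cells are points. They form a family $\mathcal M$ of $m/N_{j_0}\ge\epsilon m$ disjoint $k$-tuples of positions. A cell at level $j\in\mathcal L$ is active with probability

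$$\alpha_j=\frac{(N_{j_0}/N_j)^{k-1}}{N_{j_0}(N_{j_0}-1)\cdots(N_{j_0}-k+1)}=O\Big(\frac{\epsilon}{N_j^{k-1}}\Big). \tag{1}$$

We say that $S\subseteq[m]$ *hits* if $S^k$ contains an active point.

**Lemma 4.2.** *If a tester as in Theorem 4.1 meets $Q$, then there is a random set $S$ with $\mathbb E|S_j|\le Q_j$ for all $j$ that, for every $\mathcal L$, hits an independent $\mathcal M$ with probability at least $1/4$.*

*Proof.* For $k$-XOR-freeness, let $S$ be the set that the tester reads on a *null input*, whose entries are independent and uniform. This input has the property with probability at least $0.99$, so it is accepted with probability at least $0.66$. The *planted input* is uniform subject to every tuple of $\mathcal M$ having XOR zero. It is always $\epsilon$-far.

Fix $\mathcal M$ and the tester's coins. A transcript whose positions contain no whole tuple of $\mathcal M$ has the same probability under both inputs. So the planted input is accepted with probability at least $0.66-\Pr[S\text{ hits}]$. This quantity is at most $1/3$, which gives the claim.

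Over the domain $[m]$, let the null input be a uniformly random permutation. For the planted input, merge the two positions of each pair of $\mathcal M$, and give the resulting classes uniformly random distinct labels. This input has at least $\epsilon m$ repetitions and is $2\epsilon$-far from uniform in $\ell_1$. The same argument applies. □

The choice of $\mathcal L$ matters. Suppose that $k=2$, $\epsilon$ is constant, and $\mathcal L$ contains all levels from $j_0$ on. Inside each level-$j_0$ block, form one set by keeping both halves at even levels and only the left half at odd levels. Form a second set with the parities exchanged. Every isomorphism of binary trees matches exactly one position of the first set with a position of the second. So the union $S$ of all these sets hits with probability $1$, although $|S_j|=O(\sqrt{N_j})$ for all $j$. The same trick defeats every fixed arity.

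The next proposition says that a suitable irregular $\mathcal L$ excludes all such tricks.

**Proposition 4.3.** *Let $Q$ be a budget, and let $K=\sum_{j\ge j_0}N_j^{k-1}/Q_j^k$. There is a choice of $\mathcal L$ such that every random set $S$, independent of $\mathcal M$ and with $\mathbb E|S_j|\le Q_j$ for all $j$, hits with probability at most $1/8+O(\epsilon/K)$.*

The proof has three steps. First, a set that hits with good probability supports an estimator with a small second moment. Next, each gap contributes to that second moment, unless the estimator behaves as in the example above. Finally, we choose $\mathcal L$ so that such behavior forces a large contribution at a later gap.

### 4.2 From Hitting Probability to Second Moments

For a measure $\nu$ on points and a level $j\in\mathcal L$, define

$$X_j(\nu)=\frac1{\alpha_j}\sum_{w\text{ active}}\nu(w),\qquad D_j(\nu)=\frac1{\alpha_j}\sum_w\nu(w)^2,$$

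where $w$ ranges over level-$j$ cells. Two points *split* at the gap $g=(i,l)$ if they lie in the same level-$i$ cell and their level-$l$ blocks differ in all $k$ coordinates. With $b$ the arity of $g$, let

$$L_g(\nu)=\Big(\frac b{b-1}\Big)^{k-1}\frac1{\alpha_i}\sum_{(z,z')\text{ split at }g}\nu(z)\nu(z').$$

**Lemma 4.4.** *For every $j\in\mathcal L$,*

$$\mathbb E[X_j(\nu)^2]=D_j(\nu)+\sum_{g\subseteq[j_0,j]}L_g(\nu). \tag{2}$$

*For all $j\le j'$ in $\mathcal L$,*

$$D_j(\nu)\le D_{j'}(\nu)+\sum_{g\subseteq[j,j']}L_g(\nu). \tag{3}$$

*Proof.* Expand the square as a sum over ordered pairs of points. Pairs in the same level-$j$ cell contribute $D_j(\nu)$. Pairs in different level-$j_0$ cells contribute nothing.

For any other pair, let $(i,l)$ be the gap at which their cells first differ. Their level-$j$ cells can both be active only if the pair splits there. In that case the probability is

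$$\alpha_i\,\big(b(b-1)\big)^{-(k-1)}\,(\alpha_j/\alpha_l)^2.$$

Since $\alpha_l=\alpha_i/b^{k-1}$, this gives (2).

Each subcell of an active level-$i$ cell is active with probability $\alpha_l/\alpha_i$, so $(X_j(\nu))_{j\in\mathcal L}$ is a martingale. Its second moment is therefore nondecreasing, and (3) follows from (2). □

The next lemma is an analogue, for random matchings, of the capacity bound of [14].

**Lemma 4.5.** *If a fixed set $S$ hits with probability $P>0$, then there is a probability measure $\mu$ on the points of $S^k$ with $\mathbb E[X_h(\mu)^2]\le\Gamma/P$, where $\Gamma=3^{k-1}+2$.*

*Proof.* For a cell $w$ at a level of $\mathcal L$, let $P_w$ be the probability that $w\cap S^k$ contains an active point, given that $w$ is active. We construct a random variable $Y_w$ that is a fixed nonnegative linear combination of the indicators $\mathbf 1[z\text{ active}]$, $z\in w\cap S^k$. Given that $w$ is active, it will satisfy

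$$\mathbb E[Y_w]=P_w,\qquad\mathbb E[Y_w^2]\le\Gamma P_w. \tag{4}$$

If $P_w=0$, take $Y_w=0$. If $w$ is a point of $S^k$, take its indicator.

Otherwise, condition on $w$ being active, and let $b$ be the arity of the gap below it. Let $R$ count the subcells of $w$, at the next level of $\mathcal L$, that contain an active point of $S^k$. Put

$$y=\mathbb E[R],\qquad y_2=\mathbb E[R(R-1)],\qquad y_3=\mathbb E[R(R-1)(R-2)].$$

If $b=2$, then $y_3=0$. If $b\ge3$, then, given that two particular subcells are active, a third is active with probability at most $(b-2)^{-(k-1)}$. This is at most $3^{k-1}$ times the probability without that conditioning. Active subcells evolve independently, so $y_3\le3^{k-1}y\,y_2$ in both cases.

We have $\mathbb E[(R-1)_+]=y-P_w$. By the Cauchy–Schwarz inequality,

$$y_2^2\le\mathbb E[(R-1)_+]\cdot\mathbb E[R^2(R-1)]=(y-P_w)(y_3+2y_2).$$

Hence $y_2\le(3^{k-1}y+2)(y-P_w)$. Since $P_w\le\min\{1,y\}$, it follows that

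$$P_w\,y_2\le\Gamma y\,(y-P_w).$$

Define $Y_w=(P_w/y)\sum_{w'}Y_{w'}$, where $w'$ ranges over the subcells. Its mean is $P_w$. By induction and the independence of active subcells,

$$\mathbb E[Y_w^2]\le\frac{P_w^2}{y^2}(\Gamma y+y_2)\le\frac{P_w}{y^2}\big(\Gamma yP_w+\Gamma y(y-P_w)\big)=\Gamma P_w.$$

This proves (4).

Finally, let $Y$ be the sum of $Y_w$ over the level-$j_0$ cells. Exactly one of these cells is active, so $\mathbb E[Y]=P$ and $\mathbb E[Y^2]\le\Gamma P$. The variable $Y/P$ equals $X_h(\mu)$ for a measure $\mu$ on $S^k$, whose total mass is $\mathbb E[Y/P]=1$. □

### 4.3 Thin and Thick Points

Fix a set $S$ and a probability measure $\mu$ on the points of $S^k$. From now on we consider only points in the support of $\mu$, and we write $L_g$ for $L_g(\mu)$.

Let $g=(i,l)$ be a gap. A *slab* of a level-$i$ cell $w$ is the part of $w$ in which one specified coordinate lies in one specified level-$l$ block. A slab is *heavy* if its mass exceeds $\mu(w)/(2k)$. A point is *thin* at $g$ if it lies in a heavy slab, and *thick* at $g$ otherwise. Let $\theta_g$ be the mass of the points that are thin at $g$.

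We also append a *final gap* $g_\infty=(h,\infty)$. Every point is declared thick at $g_\infty$, and we set $L_{g_\infty}=D_h(\mu)$. Gaps are ordered from the top down. By (2),

$$\mathcal E:=\sum_gL_g=\mathbb E[X_h(\mu)^2].$$

**Lemma 4.6.** *Every gap $g=(i,l)$, including the final one, satisfies*

$$(1-\theta_g)^2\le2\alpha_i|S_i|^k\,L_g. \tag{5}$$

*For every later gap $g'$,*

$$(\theta_g-\theta_{g'})_+^2\le4k^2\alpha_l|S_i||S_l|^{k-1}\sum_{g<g''\le g'}L_{g''}. \tag{6}$$

*Proof.* We use two observations. First, if $\nu$ has total mass $|\nu|$ and is supported on at most $M$ level-$j$ cells, then the Cauchy–Schwarz inequality gives

$$|\nu|^2\le M\alpha_jD_j(\nu). \tag{7}$$

Second, if $\nu$ is the restriction of $\mu$ to a set of points that are thick at $g=(i,l)$, then

$$D_i(\nu)\le2L_g. \tag{8}$$

This is clear for $g_\infty$. For another gap, let $z$ be a thick point with level-$i$ cell $w(z)$. The $k$ slabs through $z$ have total mass at most $\mu(w(z))/2$, and every remaining point of $w(z)$ splits from $z$ at $g$. Thus $L_g\ge\frac1{2\alpha_i}\sum_z\nu(z)\mu(w(z))\ge D_i(\nu)/2$.

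To obtain (5), restrict $\mu$ to all points that are thick at $g$, and combine (7) and (8) with $M=|S_i|^k$.

For (6), we first count the level-$l$ cells that contain a point thin at $g$. Choose the coordinate of the heavy slab, the level-$i$ block in that coordinate, and the level-$l$ blocks in the other coordinates. There are at most $k|S_i||S_l|^{k-1}$ choices. They determine the level-$i$ cell, which has fewer than $2k$ heavy slabs in the chosen coordinate. So the count is at most $M=2k^2|S_i||S_l|^{k-1}$.

Let $\nu$ be the restriction of $\mu$ to the points that are thin at $g$ and thick at $g'=(i',l')$. Its mass is at least $\theta_g-\theta_{g'}$. By (3), (8) and $\nu\le\mu$,

$$D_l(\nu)\le D_{i'}(\nu)+\sum_{g<g''<g'}L_{g''}(\nu)\le2\sum_{g<g''\le g'}L_{g''}.$$

Now apply (7) at level $l$. □

Up to a constant, the coefficient in (6) is the coefficient in (5) multiplied by $\big(\frac{|S_l|/N_l}{|S_i|/N_i}\big)^{k-1}$. Being thin is therefore expensive at a gap across which the density of $S$ falls sharply. We next arrange for such gaps to occur often enough.

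### 4.4 Choosing the Levels: Proof of Proposition 4.3

Let $\rho_j=Q_j/N_j$. The density $|S_j|/N_j$ is nonincreasing in $j$ for every set $S$. So we may replace $\rho_j$ by $\min_{i\le j}\rho_i$, which only increases $K$. We thus assume that $\rho_j$ is nonincreasing. Put $A=2^{k+8}$. We select the levels in three rounds.

*Round 1: geometric decay of the density.* Starting from $j_0$, let $j_{t+1}$ be the first level after $j_t$ with $\rho_{j_{t+1}}\le\rho_{j_t}/A$, for as long as one exists. Give index $t$ the weight

$$v_t=\frac{N_{j_t}^{k-1}}{Q_{j_t}^k}=\frac1{N_{j_t}\rho_{j_t}^k},$$

and let $V=\sum_tv_t$. A level $j\ge j_t$ that precedes the next selected level, if there is one, contributes at most $A^k2^{j_t-j}v_t$ to $K$. Hence $V\ge K/(2A^k)$.

*Round 2: no sudden drop in weight.* Call an index $s$ *light* if $v_s<v_t/(4(s-t)^2)$ for some $t<s$. The light indices have total weight at most $V\sum_{d\ge1}1/(4d^2)<V/2$.

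*Round 3: the ruler.* For each $r\ge1$, choose a residue $\sigma_r$ modulo $4^{r+1}$. The *holes of rank $r$* are the integer intervals $[\tau,\tau+r)$ with $\tau\equiv\sigma_r\pmod{4^{r+1}}$. By averaging, we can choose $\sigma_r$ so that the indices in these holes have weight at most $rV/4^{r+1}$. Over all ranks, this adds up to at most $V/9$.

Let $I$ consist of $0$ and all indices that are neither light nor in a hole. Then $\sum_{t\in I}v_t\ge V/3$. We take

$$\mathcal L=\{j_t:t\in I\}\cup\{h\}.$$

Let $t^*=\max I$. The gap starting at $j_t$ has *index* $t$, and the final gap has index $t^*$.

**Lemma 4.7.** *For each $t\in I$ there are gaps $g_0\le g_1\le\cdots$ such that:*

1. *$g_0$ starts at $j_t$, and $g_r=g_\infty$ for all large $r$;*
2. *the index of $g_r$ lies in $[t,t+4^{r+2})$;*
3. *if $g_r=(i,l)$ is not final, then $Q_i\rho_l^{k-1}\le2^{10}(16/A)^r/v_t$.*

*Proof.* Let $\tau_0=t+1$. For $r\ge1$, let $\tau_r$ be the least integer at least $\tau_{r-1}$ at which a hole of rank $r$ starts. Then $\tau_r-t\le4^{r+2}$. Let $s_r$ be the largest element of $I$ below $\tau_r$, so that $t=s_0\le s_1\le\cdots$.

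Let $g_r$ be the gap starting at $j_{s_r}$, except that $g_r=g_\infty$ when $r\ge1$ and $s_r=t^*$. The index of $g_r$ is $s_r$, which proves the second claim.

If $r\ge1$ and $s_r<t^*$, then the next element of $I$ lies beyond the hole $[\tau_r,\tau_r+r)$, so it exceeds $s_r+r$. This is impossible for large $r$, which proves the first claim.

By Round 1, the same fact gives $\rho_l\le A^{-r}\rho_i$ for every non-final $g_r=(i,l)$ with $r\geq1$. For $r=0$ this inequality holds by monotonicity. Therefore

$$Q_i\rho_l^{k-1}\le A^{-r}Q_i\rho_i^{k-1}=A^{-r}/v_{s_r}.$$

Since $s_r$ is not light, $v_{s_r}\ge v_t/(4\cdot16^{r+2})$. The third claim follows. □

Now let $S$ be a random set as in Proposition 4.3. Call $t\in I$ *typical* for $S$ if $|S_j|\le64\cdot2^rQ_j$ for every $r\ge0$ and every finite endpoint $j$ of the gap $g_r$ associated with $t$. By Markov's inequality, a given $t$ is atypical with probability at most $\sum_r2/(64\cdot2^r)=1/16$. So, with probability at least $7/8$, the typical indices carry at least half the weight of $I$, and hence weight at least $V/6$.

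Fix such a set $S$, and let $P$ be the probability that it hits. It remains to show that $P=O(\epsilon/K)$. We may assume that $P>0$. Let $\mu$ be the measure from Lemma 4.5, so that $\mathcal E\le\Gamma/P$.

Let $\Lambda_{t,r}$ be the sum of $L_g$ over the gaps with index in $[t,t+4^{r+3})$. Each gap is counted for at most $4^{r+3}$ values of $t$, so

$$\sum_{t\in I}\Lambda_{t,r}\le4^{r+3}\mathcal E. \tag{9}$$

Let $t$ be typical. By (1) and (5),

$$(1-\theta_{g_0})^2=O(\epsilon/v_t)\cdot\Lambda_{t,0}.$$

If $g_r=(i,l)$ differs from $g_{r+1}$, then (1), (6) and Lemma 4.7 give

$$(\theta_{g_r}-\theta_{g_{r+1}})_+^2=O\big(\epsilon\,2^{kr}Q_i\rho_l^{k-1}\big)\cdot\Lambda_{t,r}=O(\epsilon/v_t)\cdot16^{-r}\Lambda_{t,r}.$$

The last step uses $2^k\cdot16/A=1/16$. If $g_r=g_{r+1}$, the left side is zero. Since $\theta_{g_\infty}=0$, the differences telescope:

$$1=(1-\theta_{g_0})+\sum_{r\ge0}(\theta_{g_r}-\theta_{g_{r+1}})\le O\big(\sqrt{\epsilon/v_t}\big)\sum_{r\ge0}4^{-r}\sqrt{\Lambda_{t,r}}.$$

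Write $4^{-r}=2^{-r/2}\cdot8^{-r/2}$ and apply the Cauchy–Schwarz inequality. This yields

$$v_t=O(\epsilon)\sum_{r\ge0}8^{-r}\Lambda_{t,r}.$$

Summing over the typical indices and using (9), we obtain

$$\frac V6\le O(\epsilon)\sum_{r\ge0}8^{-r}4^{r+3}\mathcal E=O(\epsilon\,\mathcal E)=O(\epsilon/P).$$

Hence $P=O(\epsilon/V)=O(\epsilon/K)$, which proves Proposition 4.3. □

### 4.5 Proof of Theorem 4.1 and Consequences

*Proof of Theorem 4.1.* Let $S$ be the random set from Lemma 4.2. It hits with probability at least $1/4$, so Proposition 4.3 gives $K=O(\epsilon)$.

The first block of the active level-$j_0$ cell is uniformly distributed, and $S$ must meet it in order to hit. So for every $j\le j_0$,

$$\frac14\le\frac{\mathbb E|S_{j_0}|}{N_{j_0}}\le\frac{\mathbb E|S_j|}{N_j}\le\frac{Q_j}{N_j}.$$

For $C\ge4$, these levels do not appear in $\kappa_k(CQ)$. Thus $\kappa_k(CQ)\le K/C^k$, which is at most $\epsilon$ for a large enough $C$. □

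This completes the proof of Theorem 1.1. We finish by deriving the overheads announced in the introduction.

**Corollary 4.8.** *Let $1/m\le\epsilon\le1/(2k)$, and fix $H\ge1$ different block sizes $B\le\epsilon m$, all powers of two. The least $f$ for which one tester for $k$-XOR-freeness uses at most $f\cdot(m/B)^{1-1/k}\epsilon^{-1/k}$ expected accesses at each of these sizes is $\Theta(H^{1/k})$. If the bound must hold for all $B$, the least $f$ is $\Theta(\log^{1/k}(2\epsilon m))$.*

*Proof.* Let $Q_j=f(N_j^{k-1}/\epsilon)^{1/k}$ at the $H$ given levels, and $Q_j=N_j$ at the others. Then $\kappa_k(Q)\le\epsilon H/f^k$, so $f=(6k^2H)^{1/k}$ suffices by Theorem 2.1.

Conversely, suppose that a tester meets $Q$, and put $F=(Cf)^k$. Each given level with $\epsilon N_j>F$ contributes $\epsilon/F$ to $\kappa_k(CQ)$. By Theorem 4.1 there are at most $F$ such levels. The remaining given levels have $1\le\epsilon N_j\le F$, so there are at most $2F$ of them. Hence $H\le3F$.

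For the last statement, take all $\lfloor\log_2(\epsilon m)\rfloor+1$ sizes $B\le\epsilon m$. At larger sizes the stated bound exceeds $m/B$, so it holds trivially. □

Similarly, let $k=2$, let $\epsilon$ be constant, and give the budget $\sqrt{m/B}\,\log_2^{1/2+\delta}(2B)$ to block size $B$. Then $B=2^i$ contributes $(i+1)^{-1-2\delta}$ to $\kappa_2$, apart from $O(\log\log m)$ omitted terms at the largest sizes. The sum is bounded for $\delta>0$. For $\delta=0$ it tends to infinity with $m$, even after the budget is multiplied by any constant.

## 5 Open Problems

For distinctness, Theorem 1.1 is tight in all parameters. For uniformity and identity, our bounds match only for constant $\epsilon$ and a domain of size $m$. It remains to find the tradeoff for small $\epsilon$ and for much smaller domains.

In our hard inputs a tester learns nothing until it has read a whole witness, so adaptivity is useless. This changes when the witnesses are triples of equal entries, since two equal entries already reveal part of the layout. Theorem 2.1 gives overhead $O(\log^{1/3}m)$ for that problem. Can an adaptive tester do better?
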